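# Redundancy Thresholds for Feasible Pairings of Large Gaussian Non-Square Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many inputs a large non-square process needs before some input-output pairing makes it decentralized integral controllable. The steady-state gain is an $m\times n$ matrix with independent standard Gaussian entries, and each input serves at most one loop, with a weight of either sign. All results hold with probability tending to one as $m\to\infty$.

We prove that a pairing certified by Volterra-Lyapunov stability first appears at $n\sim m^2/(4\log_3 m)$. For a balanced pairing prescribed in advance, the threshold is $m^2/4$, so choosing the pairing saves a factor of $\log_3 m$. Just above the smaller threshold, the design can also survive the failure of any $m^\gamma$ inputs in every loop, for fixed $\gamma<1/2$. If all inputs must be independently detunable, as in the non-square D-stability of Tong and Su, the threshold is $3^{m/4+o(m)}$. Finally, the three orders $m^2/\ln m$, $m^2$ and $e^{\Theta(m)}$ are unchanged when the Volterra-Lyapunov certificate is replaced by exact D-stability of all principal submatrices.

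## 1 Introduction

Models in process control, ecology and economics must often stay stable when their components are slowed down or disconnected. The matrix classes that express this requirement are the P-matrices, the D-stable matrices and the Volterra-Lyapunov stable matrices [3]. In decentralized integral control, they give necessary and sufficient-type tests on the steady-state gain: the first is necessary for loops to be tuned and removed independently, and the last is sufficient [4, 5, 6].

A square process may have no pairing that passes these tests. A process with redundant inputs offers more freedom, since the designer can assign a group of inputs to each output and mix them [2]. Tong and Su [1] proved that a grouping is D-stable in an extended sense when all its squared matrices are Volterra-Lyapunov stable. They observed that regrouping can rescue a process whose default pairing fails. They asked when a valid mixing matrix exists, and what the fundamental limits of strategic pairing are.

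Existing criteria examine a proposed design. They do not say how much redundancy makes a design possible, how much is gained by searching over pairings, or how much is lost by using a sufficient condition. We answer these questions for large Gaussian processes, in the tradition of May [7]. The required numbers of inputs are as follows.

| Design problem | Volterra-Lyapunov certificate | Exact feasibility |
|---|---|---|
| Best pairing, independent loop gains | $(1+o(1))\,m^2/(4\log_3 m)$ | $\Theta(m^2/\ln m)$ |
| Prescribed balanced pairing, independent loop gains | $(1+o(1))\,m^2/4$ | $\Theta(m^2)$ |
| Best pairing, independent input gains as in [1] | $3^{m/4+o(m)}$ | $e^{\Theta(m)}$ |

The main contributions are the sharp threshold in the first row and the lower bounds in the last column. These lower bounds use only the signs of principal minors, so no improved stability test can change the three orders.

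Diagonal stability of random square matrices with a large diagonal is studied in [8], where there is no design freedom. Our constant $(\ln3)/4$ comes from the probability that a Gaussian symmetric matrix is positive definite [9]. The value $m^2/4$ is the known threshold for a uniformly random subspace to meet the semidefinite cone [10]. The subspace arising here is not uniformly distributed, and we treat it with Gordon's inequality [11].

The pairing construction combines the Föllmer drift [12] with soft covering [13]. The gain from choosing among Gaussian columns is familiar from sparse regression codes [14]. Related work on choosing signs for random vectors and matrices includes the stochastic control approach of [15] and the matrix discrepancy results of [16, 17].

## 2 Decentralized Stabilization with Redundant Inputs

Let $H(s)$ be a stable process with $m$ outputs, $n\ge m$ inputs and steady-state gain $A=H(0)$. We use the controller
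$$\dot x_j=-\eta_jy_j\quad(j=1,\dots,m),\qquad u=Kx. \tag{1}$$

**Definition 1.** A *pairing* is a partition of the inputs into $m$ nonempty groups, one for each output. Group $j$ has size $p_j$, and its columns form $A_j\in\mathbb R^{m\times p_j}$. A *mixing matrix* for the pairing is a matrix $K\in\mathbb R^{n\times m}$ whose $j$th column equals some $k_j\in\mathbb R^{p_j}$ on group $j$ and vanishes elsewhere. Thus
$$AK=[A_1k_1,\dots,A_mk_m].$$
Weights may be negative or zero.

Write $\operatorname{sym}M=(M+M^T)/2$. A square matrix $M$ is *D-stable* if the eigenvalues of $MD$ have positive real parts for every positive diagonal $D$. It is *Volterra-Lyapunov stable* if $\operatorname{sym}(MD)\succ0$ for some such $D$. It is a *P-matrix* if all its principal minors are positive.

**Definition 2.** A mixing matrix $K$ with no zero column is:

1. *feasible* if every principal submatrix of $AK$ is D-stable;
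2. *certified* if $AK$ is Volterra-Lyapunov stable;
3. *strongly feasible* (respectively *strongly certified*) if $EK$ is feasible (respectively certified) for every nonnegative diagonal $E$ such that $EK$ has no zero column.

The standard implications are [3]
$$K\text{ certified}\ \Longrightarrow\ K\text{ feasible}\ \Longrightarrow\ AK\text{ is a P-matrix}. \tag{2}$$
All three properties are preserved by positive scaling of the columns of $K$.

**Note 1.** Both ends of (2) have a dynamic meaning. If $K$ is certified, then (1) gives a stable closed loop for every set of active loops and all sufficiently small positive gains [6, Theorem 2]. Conversely, stability with a given set of active loops requires the corresponding principal minor of $AK$ to be positive [4].

**Note 2.** Strong feasibility is the extended D-stability of [1, Definition 1], with the direction of action of each input left to the designer. Keeping one active input in each loop produces a *squared matrix*. A strongly certified design therefore has individually Volterra-Lyapunov stable squared matrices. The proof of [1, Theorem 1] gives the converse.

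### 2.1 Gaussian Matrices and Volterra-Lyapunov Stability

From now on, $A$ has independent $N(0,1)$ entries, and "whp" means with probability tending to one as $m\to\infty$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A symmetric matrix has positive and negative parts $S=S_+-S_-$. The map $S\mapsto S_-$ is 1-Lipschitz in the Frobenius norm.

Let $G$ be an $m\times m$ standard Gaussian matrix and let $W=\operatorname{sym}G$. Then $W$ is a standard Gaussian vector in the Euclidean space of symmetric matrices. Put
$$\alpha=\tfrac14\ln3 .$$
We use four known facts.

**(G1) Concentration [18, 19].** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. This remains true after conditioning the vector on a convex set. An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. If $a\le b$, its least singular value has mean at least $\sqrt b-\sqrt a$.

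**(G2) Shifts.** For a standard Gaussian vector $g$, a Borel set $\mathcal B$ and $0<\tau<1$,
$$\mathbb P(g+z\in\mathcal B)\le \mathbb P(g\in\mathcal B)^{1-\tau}e^{|z|^2/(2\tau)}.$$
If $\mathcal B=-\mathcal B$, then also $\mathbb P(g+z\in\mathcal B)\ge e^{-|z|^2/2}\,\mathbb P(g\in\mathcal B)$. These follow by applying the inequalities of Hölder and Jensen to the density $e^{\langle z,g\rangle-|z|^2/2}$.

**(G3) Gordon's inequality [11].** Let $A_j,g_j,h_j,\xi_j$ be independent standard Gaussian matrices, vectors and scalars. Let $z_j(u,v)$ and $k_j(u,v)$ be bounded, and suppose that all the $z_j$, or all the $k_j$, depend only on $u$. Then
$$\mathbb E\inf_u\sup_v\sum_j\big(z_j^TA_jk_j+\xi_j|z_j||k_j|\big)\ \ge\ \mathbb E\inf_u\sup_v\sum_j\big(|k_j|g_j^Tz_j+|z_j|h_j^Tk_j\big).$$
Gordon's hypotheses hold because the difference of covariances is $\sum_j(|z_j||z_j'|-z_j^Tz_j')(|k_j||k_j'|-k_j^Tk_j')$. This is nonnegative, and it vanishes when $u=u'$.

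**(G4) Positive definiteness.** We have $\mathbb P(W\succ0)=e^{-(\alpha+o(1))m^2}$. The constant was computed in [9]. For the underlying large deviation principle, including eigenvalues confined to a half-line, see [20, 21].

To handle the unknown diagonal Lyapunov matrix, define for $d\in(0,\infty)^m$
$$T_d(M)_{ij}=\frac{d_jM_{ij}+d_iM_{ji}}{\sqrt{2(d_i^2+d_j^2)}},\qquad \rho(M)=\inf_d\|T_d(M)_-\|_F .$$
The linear map $T_d$ satisfies $T_dT_d^*=\mathrm{id}$ on symmetric matrices. Hence $T_d(G)$ has the law of $W$, and $\rho$ is 1-Lipschitz.

**Lemma 1.** *The function $\rho$ vanishes on Volterra-Lyapunov stable matrices. Moreover:*

1. *$\mathbb E\rho(G)\ge(1/2-o(1))m$;*
2. *if $\varepsilon_m\to0$, then $\mathbb P(\rho(G)\le\varepsilon_mm)\le e^{-(\alpha-o(1))m^2}$.*

*Proof.* See Appendix A. ∎

## 3 Main Results

The theorem rests on one obstruction and two existence lemmas.

**Lemma 2 (Sign Obstruction Lemma).** *There is an absolute constant $c_0>0$ with the following property. For all large $m$ and every fixed pairing with $n\le c_0m^2$, the probability that some mixing matrix makes $AK$ a P-matrix is at most $e^{-c_0m^2}$.*

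*Proof.* See Appendix B. ∎

**Lemma 3 (Pairing Construction Lemma).** *Fix $\varepsilon>0$ and $0\le\gamma<1/2$, and let $n\ge(1+\varepsilon)\alpha m^2/\ln m$. Whp there are a pairing and a mixing matrix $K$ such that*
$$\operatorname{sym}(AEK)\succ0$$
*for every diagonal $E$ with entries in $[0,1]$ that differs from the identity on at most $m^\gamma$ inputs of each group.*

*Proof.* The construction is given in Appendix C. ∎

**Lemma 4 (Selection Lemma).** *Fix $\varepsilon>0$ and let $n\ge e^{(1+\varepsilon)\alpha m}$. Whp some $m$ distinct columns of $A$, suitably ordered, form a matrix with positive definite symmetric part.*

*Proof.* See Appendix D. ∎

### 3.1 Illustrative Example: The Largest-Gain Rule

This example shows where the logarithm comes from. It is not used in the proofs. Take $n=mp$ with $p$ of order $m/\ln m$.

*Step 1: Pairing.* Assign each input to the output on which its gain is largest in magnitude. Give it the weight $\pm p^{-1/2}$, with the sign of that gain.

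*Step 2: Diagonal entries.* Each loop receives about $p$ inputs, with gains close to $\sqrt{2\ln m}$. The diagonal entries of $AK$ are therefore close to $\sqrt{2p\ln m}$.

*Step 3: Interaction.* Given the positions and values of the largest gains, the off-diagonal entries of $AK$ are independent, centred and sub-Gaussian. They form a matrix of norm $O(\sqrt m)$.

*Result.* The diagonal dominates once $p$ is a large multiple of $m/\ln m$. Reaching the optimal constant requires feedback: in Lemma 3, later inputs are assigned to correct the interaction created by earlier ones.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following statements hold whp, for each fixed $\varepsilon\in(0,1)$, when $A$ is an $m\times n$ standard Gaussian matrix.*

**(a) Best pairing.**

- *If $n\ge(1+\varepsilon)m^2/(4\log_3m)$, some pairing has a certified mixing matrix. For fixed $0\le\gamma<1/2$, it can be chosen to remain certified after the partial or complete failure of any $m^\gamma$ inputs in every loop.*
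- *If $n\le(1-\varepsilon)m^2/(4\log_3m)$, no pairing has a certified mixing matrix.*
- *If $n\le cm^2/\ln m$, no pairing has a feasible mixing matrix.*

**(b) Prescribed pairing.** *Fix a pairing independently of $A$.*

- *If $p_j\ge(1+\varepsilon)m/4$ for all $j$, it has a certified mixing matrix.*
- *If $n\le(1-\varepsilon)m^2/4$, it has none, whatever the group sizes.*
- *If $n\le cm^2$, it has no feasible mixing matrix.*

**(c) Independent input gains.**

- *If $n\ge3^{(1+\varepsilon)m/4}$, some pairing has a strongly certified mixing matrix, with one active input per loop.*
- *If $n\le3^{(1-\varepsilon)m/4}$, no pairing has a strongly certified mixing matrix.*
- *If $n\le e^{cm}$, no pairing has a strongly feasible mixing matrix.*

*Proof.* Take $c=c_0/2$. In the nonexistence statements we may normalize $|k_j|=1$.

**(a)** Since $m^2/(4\log_3m)=\alpha m^2/\ln m$, existence is Lemma 3. There are at most $m^n$ pairings, so the third statement follows from Lemma 2 and (2).

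For the second statement, fix a pairing and put $V=(\sum_j\|A_j\|^2)^{1/2}$. This is a 1-Lipschitz function of $A$, and $\mathbb EV^2\le2m^2+2n+m\le4m^2$. Thus $\mathbb P(V>4m)\le e^{-2m^2}$.

Choose a $(1/\ln m)$-net of the unit sphere in each $\mathbb R^{p_j}$. The product net has at most $(3\ln m)^n$ points. If $K$ is certified and $V\le4m$, the nearest net point $K'$ satisfies
$$\rho(AK')\le\|A(K-K')\|_F\le4m/\ln m .$$
For fixed $K'$, the matrix $AK'$ has the law of $G$. By Lemma 1, the probability that any pairing has a certified mixing matrix is at most
$$m^n\Big(e^{-2m^2}+(3\ln m)^ne^{-(\alpha-o(1))m^2}\Big)\le e^{-(\varepsilon\alpha-o(1))m^2}.$$

**(b)** The third statement follows from Lemma 2. For the second, let $Q_1=\inf_K\rho(AK)$. With $z_j$ denoting the $j$th column of $-T_d^*X$,
$$Q_1=\inf_{K,d}\ \sup_{X\succeq0,\ \|X\|_F\le1}\ \sum_jz_j^TA_jk_j .$$
Here $\sum_j|z_j|^2\le1$. By (G3), the Cauchy-Schwarz inequality and Lemma 1,
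$$\mathbb EQ_1+\sqrt m\ \ge\ \mathbb E\rho(G)-\sqrt n\ \ge\ (\varepsilon/4-o(1))m .$$
Since $\|K\|=1$, the function $Q_1$ is 1-Lipschitz in $A$. Hence $Q_1>0$ whp, and no $K$ is certified.

For the first statement, discard inputs so that every group has size $p=\lceil(1+\varepsilon)m/4\rceil$. Suppose that the subspace $\{\operatorname{sym}(AK)\}$ contains no positive definite matrix. By separation, it is orthogonal to a nonzero $X\succeq0$. The columns $x_j$ of $X$ then satisfy $A_j^Tx_j=0$. It therefore suffices to prove that
$$Q_2=\inf_{X\succeq0,\ \sum|x_j|=1}\ \sup_{|k_j|=1}\ \sum_jx_j^TA_jk_j$$
is positive whp.

For these $X$ we have $\langle G,X\rangle\ge-\langle W_-,X\rangle\ge-\max_j|W_-e_j|$. Thus (G3) gives
$$\mathbb EQ_2\ge\mathbb E\min_j|h_j|-\mathbb E\max_j|W_-e_j|-\mathbb E\max_j|\xi_j| .$$
By symmetry, $\mathbb E|W_-e_j|^2=\mathbb E\|W\|_F^2/(2m)=(m+1)/4$. Applying (G1) to each term yields
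$$\mathbb EQ_2\ge\sqrt p-\tfrac12\sqrt m-O(\sqrt{\ln m})\longrightarrow\infty .$$
As $Q_2$ is 1-Lipschitz in $A$, it is positive whp.

**(c)** A certified mixing matrix with one active input per loop is strongly certified, so Lemma 4 gives existence.

Conversely, a strongly certified design contains $m$ distinct signed columns that form a Volterra-Lyapunov stable matrix. By Lemma 1, this has probability at most $(2n)^me^{-(\alpha-o(1))m^2}$. A strongly feasible design contains $m$ distinct columns that form a P-matrix after a choice of signs. By Lemma 2 with groups of size one, this has probability at most $n^me^{-c_0m^2}$. Both bounds tend to zero in the stated ranges. ∎

## 4 Discussion and Open Problems

Part (a) has an information-theoretic reading. Making a Gaussian square matrix Volterra-Lyapunov stable costs $\alpha m^2$ nats. Choosing a loop for one input supplies at most $\ln m$ nats, and Lemma 3 extracts asymptotically all of them. The continuous weights contribute only a lower-order term to this count.

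Parts (a) and (c) separate two kinds of fault tolerance. Surviving $m^\gamma$ failures per loop, with $\gamma<1/2$, costs nothing to leading order. Surviving every pattern of input failures requires exponentially many inputs to choose from. A large process with polynomially many inputs can therefore satisfy the condition of [1] only if it has structure that a typical Gaussian process lacks.

These results are asymptotic and concern Gaussian gains. They do not give the algebraic test for an individual matrix that is requested in [1]. For exact feasibility they determine the orders of growth, but not the constants.

**Open Problem: The Constant for Exact Feasibility**

Is there a constant $\alpha_D$ such that feasible pairings first appear at $n\sim\alpha_Dm^2/\ln m$? Theorem 1 would give $0<\alpha_D\le(\ln3)/4$. The ratio $\alpha/\alpha_D$ would measure the conservatism of the Volterra-Lyapunov condition in numbers of actuators.

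## 5 Conclusion

For a large Gaussian process, decentralized integral control with independent loops becomes possible at order $m^2/\ln m$ inputs. With a Volterra-Lyapunov certificate, the sharp threshold is $m^2/(4\log_3m)$. It rises to $m^2/4$ for a prescribed balanced pairing, and to $3^{m/4+o(m)}$ when all inputs must be independently detunable. In each case the order of growth is already forced by the signs of principal minors.

## Appendix A: Proof of Lemma 1

### Vanishing

The kernel
$$(d_i^2+d_j^2)^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-td_i^2}e^{-td_j^2}\,dt$$
is positive semidefinite. Up to a positive factor, $T_d(M)$ is its entrywise product with $\operatorname{sym}(MD)$, where $D=\operatorname{diag}(d)$. By the Schur product theorem, $\operatorname{sym}(MD)\succ0$ implies $T_d(M)\succeq0$.

### A Net of Multipliers

Sort the numbers $\ln d_i$. Cap each consecutive gap at $3\ln m$, and round it down to a multiple of $m^{-3}$. Up to a common factor, the resulting vectors $d'$ form a set $\mathcal D$ of size $e^{O(m\ln m)}$.

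Each angle $\arctan(d_i/d_j)$ changes by at most $m^{-2}$. If no gap between $i$ and $j$ was capped, this follows from the rounding. Otherwise, the old and new angles are within $2m^{-3}$ of the same endpoint of $[0,\pi/2]$. The coefficients of $\sqrt2\,T_d$ are the sines and cosines of these angles, so
$$\rho(G)\ge\min_{d\in\mathcal D}\|T_d(G)_-\|_F-m^{-2}\|G\|_F . \tag{3}$$

Since $\mathbb E\|W_-\|_F^2=m(m+1)/4$, (G1) and (3) give $\mathbb E\rho(G)\ge m/2-O(\sqrt{m\ln m})$. This proves statement 1.

### Small Negative Parts

Let $\tau=\tau_m\to0$ be positive, and let $W'$ be an independent copy of $W$. Condition on a value of $W$ with $\|W_-\|_F\le\tau^2m$. Since $\mathbb P(\|W'\|\le3\sqrt m)\ge1/2$, the second part of (G2) gives
$$\mathbb P\big(\|\tau W'-W_-\|\le3\tau\sqrt m\ \big|\ W\big)\ge\tfrac12e^{-\tau^2m^2/2}.$$
On this event, $W+\tau W'+3\tau\sqrt m\,I\succeq0$. The matrix $W+\tau W'$ has the law of $\sqrt{1+\tau^2}\,W$. By the first part of (G2) and by (G4),
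$$\begin{aligned}\mathbb P(\|W_-\|_F\le\tau^2m)&\le2e^{\tau^2m^2/2}\,\mathbb P(W+3\tau\sqrt m\,I\succeq0)\\&\le2e^{(\tau^2+9\tau)m^2/2}\,\mathbb P(W\succeq0)^{1-\tau}=e^{-(\alpha-o(1))m^2}.\end{aligned}$$

Also $\mathbb P(\|G\|_F>m^2)\le e^{-m^4/8}$. Statement 2 follows from (3), with $\tau^2=\varepsilon_m+1/m$ and a union bound over $\mathcal D$. ∎

## Appendix B: Proof of Lemma 2

### A Sign Certificate

**Claim.** *Let $N$ be a P-matrix and let $j\notin S$. Suppose that signs $s_i$ satisfy $s_iN_{ij}\ge1/2$ and $s_iN_{ji}\ge1/2$ for all $i\in S$. Then some $w$ supported on $S$ satisfies*
$$\|w\|_1\le4N_{jj},\qquad s_i(Nw)_i\ge1\quad(i\in S). \tag{4}$$

Put $B=(s_iN_{il}s_l)_{i,l\in S}$. Take any $u\ge0$ with $B^Tu\le\mathbf1$, and let $x=e_j-\frac12\sum_{i\in S}s_iu_ie_i$. For $l\in S$,
$$x_l(N^Tx)_l=-\tfrac12u_l\big(s_lN_{jl}-\tfrac12(B^Tu)_l\big)\le0 .$$
Since $N^T$ is a P-matrix and $x\ne0$, some product $x_l(N^Tx)_l$ is positive [22]. It must be the one with $l=j$. Hence
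$$N_{jj}>\tfrac12\sum_iu_is_iN_{ij}\ge\tfrac14\sum_iu_i .$$
Linear programming duality now gives $y\ge0$ with $By\ge\mathbf1$ and $\sum_iy_i\le4N_{jj}$. Taking $w_i=s_iy_i$ proves the claim.

### Regular Loops

Let $\kappa>0$ be a small absolute constant, and assume $n\le n_0:=\kappa^2m^2/16$. Call loop $j$ *regular* if $\|A_j\|\le3\sqrt m$ and row $j$ of $A_j$ has norm at most $\kappa\sqrt m$.

Fewer than $m/4$ groups have $p_j>\kappa^2m/4$. By (G1), each other loop is irregular with probability at most $2e^{-\kappa^2m/8}$, and these events are independent. So at least $m/2$ loops are regular, except with probability at most
$$2^m\big(2e^{-\kappa^2m/8}\big)^{m/4}. \tag{5}$$

Fix disjoint sets $\mathcal I,\mathcal J$ of $b=\lfloor m/4\rfloor$ loops. There are at most $3^m$ choices. We bound the probability that these loops are regular and that $N=AK$ is a P-matrix for some unit vectors $k_j$. On this event, the columns of $N$ indexed by $\mathcal I\cup\mathcal J$ have norm at most $3\sqrt m$. Their diagonal entries are at most $\kappa\sqrt m$.

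### Compressing the Certificates

For $j\in\mathcal J$, apply the claim to the set $S$ of all $i\in\mathcal I$ for which $N_{ij}$ and $N_{ji}$ are both at least $1/2$ or both at most $-1/2$.

We sparsify $w$ by Maurey's method [23]. Let $t=\lceil\kappa m\rceil$. Let $\tilde w_j$ be a sum of $t$ independent vectors, each equal to $\operatorname{sign}(w_l)e_l$ with probability $|w_l|/\|w\|_1$. If $S$ is empty, take $\tilde w_j=0$. Otherwise,
$$\mathbb E\Big|\frac{\|w\|_1}{t}N\tilde w_j-Nw\Big|^2\le\frac{9m\|w\|_1^2}{t}\le144\kappa m .$$
By (4), some realization has $s_i(N\tilde w_j)_i>0$ for all but $144\kappa m$ indices $i\in S$. Fix such realizations.

For $(i,j)\in\mathcal I\times\mathcal J$, set $\sigma_{ij}=1$ if $(N\tilde w_j)_i>0$, and $\sigma_{ij}=-1$ otherwise. Then at most $144\kappa mb$ pairs satisfy both $\sigma_{ij}N_{ij}\le-1/2$ and $\sigma_{ij}N_{ji}\le-1/2$.

Replace each $k_j$ by the nearest point of a fixed $\kappa$-net of its unit sphere, and put $N'=AK'$. In the columns indexed by $\mathcal I\cup\mathcal J$, the total squared error is at most $18\kappa^2mb$. So at most $72\kappa^2mb$ of these entries move by more than $1/2$. For small $\kappa$ it follows that
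$$\#\{(i,j)\in\mathcal I\times\mathcal J:\ \sigma_{ij}N'_{ij}\le-1,\ \sigma_{ij}N'_{ji}\le-1\}\le b^2/100 . \tag{6}$$

### Counting

Condition on the rows indexed by $\mathcal I$ of the blocks $A_l$ with $l\in\mathcal I$. There are three sets of choices to count.

- Each $\tilde w_j\in\mathbb Z^{\mathcal I}$ has $\ell^1$ norm at most $t$. The family $(\tilde w_j)$ has at most $\binom{2b+t}{t}^b\le(em/t)^{tb}$ values.
- For a fixed family, the $b^2$ numbers $(N\tilde w_j)_i$ are linear forms in the at most $n_0$ weights. Their coefficients are fixed by the conditioning. By Sauer's lemma for half-spaces [24], they give at most $(eb^2/n_0)^{n_0}$ patterns $\sigma$.
- The net contains at most $(3/\kappa)^{n_0}$ points $K'$.

Thus $(\sigma,K')$ lies in a set determined by the conditioned entries. Its size is at most $e^{\omega(\kappa)m^2}$, where $\omega(\kappa)\to0$ as $\kappa\to0$.

For fixed $(\sigma,K')$, the entries of $N'$ appearing in (6) are independent $N(0,1)$ variables, independent of the conditioned entries. Each pair is counted with probability $\mathbb P(N(0,1)\le-1)^2>1/40$. By Hoeffding's inequality, (6) has probability at most $e^{-b^2/2500}$.

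Choose $\kappa$ so small that $\omega(\kappa)m^2\le b^2/5000$ for large $m$. The total probability is then at most (5) plus $3^me^{-b^2/5000}$. The lemma follows for a sufficiently small $c_0$. ∎

## Appendix C: Proof of Lemma 3

We first describe a matrix diffusion that ends almost positive definite. We then imitate it by assigning inputs to loops, and finally repair the remaining error.

### Setup and Definitions

We may assume $n\le m^2$. Regard the columns of $A$ as the beginning of an infinite independent Gaussian sequence. We will show that whp the construction reads at most $n$ of them. Unused inputs receive weight zero.

Choose $0<\delta<1/2-\gamma$ so small that
$$\frac{1+\delta}{1-\delta}\,\alpha_\delta<(1+\varepsilon)\alpha,\qquad\text{where }\ \alpha_\delta=\frac{\alpha+\delta/2}{1-\delta}. \tag{7}$$
Set
$$\lambda=\frac{\delta^2}{1000},\quad\beta=m^{1/2+\lambda},\quad R=\lceil m^{4\lambda}\rceil,\quad r_0=m^{1-5\lambda},\quad\theta^2=2(1-\delta)\ln m .$$

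### A Covering Estimate

**Claim.** *Let $\mu_1,\dots,\mu_m\in\mathbb R^m$ satisfy $|\mu_j|\le\theta$ and $\|[\mu_1,\dots,\mu_m]\|\le m^{10\lambda}$. Let $\pi$ be a probability vector with $\pi_j\le m^{-1+10\lambda}$. For large $m$, the mixture $\sum_j\pi_jN(\mu_j,I)$ is within total variation distance $m^{-10\lambda}$ of $N(0,I)$.*

For $a\sim N(0,I)$, put
$$L_j=e^{\mu_j^Ta-|\mu_j|^2/2},\qquad\tilde L_j=L_j\mathbf1\{L_j\le m^{1-\delta/2}\}.$$
Let $L$ and $\tilde L$ be their averages with weights $\pi$. Under $N(\mu_j,I)$, the variable $\ln L_j$ is Gaussian, with mean at most $(1-\delta)\ln m$ and variance at most $2\ln m$. Hence $\mathbb E\tilde L\ge1-m^{-\delta^2/16}$.

Next, $\mathbb E\tilde L_i\tilde L_j\le\min(e^{\mu_i^T\mu_j},m^{1-\delta/2})$. Since $\sum_{i,j}(\mu_i^T\mu_j)^2\le m^{1+40\lambda}$, at most $m^{1+40\lambda+\delta/4}$ pairs have $|\mu_i^T\mu_j|>m^{-\delta/8}$. Therefore
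$$\mathbb E\tilde L^2\le1+2m^{-\delta/8}+m^{60\lambda-\delta/4}\le1+3m^{-\delta/8}.$$
It follows that $\operatorname{Var}\tilde L\le5m^{-\delta^2/16}$, and
$$\mathbb E|L-1|\le2(1-\mathbb E\tilde L)+\sqrt{\operatorname{Var}\tilde L}\le5m^{-\delta^2/32}\le m^{-10\lambda}.$$
This proves the claim.

### The Target Diffusion

On $\mathbb R^{m\times m}$, define
$$F(M)=-\beta\operatorname{tr}(\operatorname{sym}M-\delta\sqrt m\,I)_-,\qquad\Phi(t,M)=\ln\mathbb E\,e^{F(M+\sqrt{1-t}\,G)} .$$
Almost everywhere, $\nabla F$ is $\beta$ times an orthogonal projector. For $t<1$, the function $\Phi$ is smooth and $\nabla\Phi$ is a weighted average of $\nabla F$. Thus $\nabla\Phi$ is symmetric, with $0\preceq\nabla\Phi\preceq\beta I$.

By (G2) with $\tau=\delta$ and by (G4),
$$-\Phi(0,0)\le-\ln\mathbb P(W\succeq\delta\sqrt m\,I)\le(\alpha_\delta+o(1))m^2 .$$

Let $B_t$ be a standard Brownian motion in $\mathbb R^{m\times m}$. The Föllmer process [12] is the solution of
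$$dX_t=v_t\,dt+dB_t,\qquad X_0=0,\qquad v_t=\nabla\Phi(t,X_t).$$
The drift is bounded and smooth for $t<1$, so there is a unique strong solution, and it extends continuously to $t=1$.

We have $\partial_t\Phi+\frac12\Delta\Phi+\frac12\|\nabla\Phi\|_F^2=0$. By Itô's formula, $v_t$ is a bounded martingale and
$$F(X_1)-\tfrac12\int_0^1\|v_t\|_F^2\,dt=\Phi(0,0)+\int_0^1\langle v_t,dB_t\rangle .$$
The stochastic integral has variance at most $\beta^2m$, so it is $o(m^2)$ whp. Both terms on the left are nonpositive. Consequently, whp,
$$\int_0^1\|v_t\|_F^2\,dt\le(2\alpha_\delta+o(1))m^2,\qquad\operatorname{tr}(\operatorname{sym}X_1-\delta\sqrt m\,I)_-=O(m^{3/2-\lambda}).$$

Because $v_t\succeq0$, we also have $\operatorname{sym}X_1\succeq\operatorname{sym}B_1\succeq-3\sqrt m\,I$ whp. The negative part above therefore has operator norm at most $4\sqrt m$, which gives
$$\|(\operatorname{sym}X_1-\delta\sqrt m\,I)_-\|_F^2=O(m^{2-\lambda}). \tag{8}$$

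Now freeze the drift on $R$ equal intervals. Put $\bar v_t=v_{\lfloor Rt\rfloor/R}$ and $Y=B_1+\int_0^1\bar v_t\,dt$. The martingale property gives $\mathbb E\|v_t-\bar v_t\|_F^2=\mathbb E\|v_t\|_F^2-\mathbb E\|\bar v_t\|_F^2$. Since $\mathbb E\|v_t\|_F^2$ is nondecreasing and at most $\beta^2m$, telescoping yields
$$\mathbb E\int_0^1\|v_t-\bar v_t\|_F^2\,dt\le\beta^2m/R\le m^{2-2\lambda}.$$
Hence, whp,
$$\|Y-X_1\|_F^2\le m^{2-\lambda},\qquad\int_0^1\|\bar v_t\|_F^2\,dt\le(2\alpha_\delta+o(1))m^2 . \tag{9}$$

### Processing One Stage

We generate $B$ and the assignments together, in stages $s=0,\dots,R-1$. At the start of stage $s$, the path of $B$ up to time $s/R$ is known. It determines $U=v_{s/R}/\sqrt R$, and $\|U\|\le m^{1/2-\lambda}$. With $u_j$ the columns of $U$, put
$$r_j=\lceil r_0+|u_j|^2/\theta^2\rceil,\qquad\bar r=\sum_{j=1}^mr_j,\qquad\pi_j=r_j/\bar r,\qquad\mu_j=u_j/\sqrt{r_j}.$$
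Then $r_j\le3m^{1-2\lambda}$ and $\pi_j\le3m^{-1+3\lambda}$. Also $|\mu_j|\le\theta$ and $\|[\mu_1,\dots,\mu_m]\|\le m^{3\lambda/2}$. So the covering estimate applies.

Conditionally on the past, take an infinite independent sequence of *ideal* pairs $(J_l,a_l^\circ)$, where $J_l\sim\pi$ and $a_l^\circ\sim N(\mu_{J_l},I)$. Couple the first $\lceil(1+\delta)\bar r\rceil$ pairs, independently, with the next unread inputs. By the covering estimate, each input can be made equal to its ideal vector with probability at least $1-m^{-10\lambda}$. Call $l$ *matched* if it is coupled to an input and this equality holds.

For each $j$, *select* the first $r_j$ indices with $J_l=j$. Assign each selected and matched input to loop $j$, with weight
$$(Rr_j)^{-1/2}\le m^{-1/2+\lambda/2}. \tag{10}$$

The ideal vectors selected for loop $j$ sum to $\sqrt{r_j}\,(u_j+g_j)$. The $g_j$ are independent standard Gaussian vectors, independent of the past. Define the increment of $B$ over this stage to be $[g_1,\dots,g_m]/\sqrt R$, and fill in the path with an independent Brownian bridge.

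The resulting process $B$ is a standard Brownian motion. If every selected index were matched, the assigned inputs would produce exactly the matrix $Y$. Let $M$ be the matrix that they actually produce.

### Summation

By (9), the number of inputs read in all stages is whp at most
$$(1+\delta)\Big(\theta^{-2}\int_0^1\|\bar v_t\|_F^2\,dt+Rm(r_0+1)\Big)+R\ \le\ \Big(\frac{1+\delta}{1-\delta}\,\alpha_\delta+o(1)\Big)\frac{m^2}{\ln m}. \tag{11}$$

Let $f$ be the total number of selected indices that are not matched. By the Chernoff bound, label $j$ occurs fewer than $r_j$ times among the coupled indices of a stage with probability at most $e^{-\delta^2r_0/4}$. Each stage thus contributes at most $3\bar rm^{-10\lambda}$ to $f$ in conditional expectation. Hence $\mathbb Ef=O(m^{2-8\lambda})$.

The ideal vectors selected for one loop in one stage form the matrix $\mu_j\mathbf1^T$ plus an $m\times r_j$ standard Gaussian matrix. Whp all these matrices have norm at most $4\sqrt m$. Omitting $f'$ of the vectors then changes the column by at most $4\sqrt{mf'/(Rr_0)}$. The Cauchy-Schwarz inequality over the stages and Markov's inequality give, whp,
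$$\|Y-M\|_F^2\le16mf/r_0\le m^{2-\lambda}. \tag{12}$$

Put $Z=(\operatorname{sym}M-\delta\sqrt m\,I)_-$ and $\zeta=\lambda/10$. By (8), (9) and (12), whp $\|Z\|_F\le m^{1-4\zeta}$.

### Repairing the Negative Part

Condition on the preceding stages and on this bound. Let $\Pi$ project onto the eigenspaces of $Z$ with eigenvalues above $m^{1/2-\zeta}$. Its rank is at most $m^{1-6\zeta}$.

Give loop $j$ a block $A_j'$ of
$$q_j=\lceil m^{1-2\zeta}+m^{4\zeta}|Ze_j|^2\rceil$$
fresh inputs. This uses $O(m^{2-2\zeta})$ inputs. By (7) and (11), the total number read is whp at most $n$.

The rank of $\Pi$ is $o(q_j)$. By (G1), whp every $\Pi A_j'$ maps onto the range of $\Pi$ with least singular value at least $\sqrt{q_j}/2$. Let $k_j'$ be the minimum-norm solution of $\Pi A_j'k_j'=\Pi Ze_j$. Then
$$|k_j'|\le2|Ze_j|/\sqrt{q_j}\le2m^{-2\zeta}.$$
The law of $k_j'$ is rotation invariant. So whp, for every $j$, all its entries have magnitude at most $m^{\zeta/2}|k_j'|/\sqrt{q_j}\le m^{-1/2}$.

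Let $M'=[A_1'k_1',\dots,A_m'k_m']$, so that $\Pi M'=\Pi Z$. The blocks $(I-\Pi)A_j'$ are independent of the weights. Given the weights, $(I-\Pi)M'$ therefore has the law of $(I-\Pi)G\operatorname{diag}(|k_j'|)$. Thus, whp,
$$\|M'-Z\|\le6m^{1/2-2\zeta}+m^{1/2-\zeta}=o(\sqrt m).$$
The complete mixing matrix satisfies $AK=M+M'$, and consequently
$$\operatorname{sym}(AK)\succeq(\delta-o(1))\sqrt m\,I . \tag{13}$$

### Input Failures

By (G1) and a union bound, whp every submatrix of $A$ with at most $m^{1+\gamma}$ columns has norm $O(\sqrt{m^{1+\gamma}\ln m})$.

Let $E$ be as in the lemma. The columns of $(I-E)K$ have disjoint supports of size at most $m^\gamma$. Their entries obey the bound in (10), so $\|(I-E)K\|\le m^{(\gamma-1+\lambda)/2}$. Uniformly in $E$,
$$\|A(I-E)K\|=O(m^{\gamma+\lambda/2}\sqrt{\ln m})=o(\sqrt m).$$
Together with (13), this gives $\operatorname{sym}(AEK)\succ0$. ∎

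## Appendix D: Proof of Lemma 4

We use a truncated second moment, as in the mutual covering lemma of information theory [25]. Assume $\varepsilon\le1$ and put $\delta=\varepsilon\alpha/5$.

### Marginal Densities

Let $\mathcal C=\{M:\operatorname{sym}M\succ0\}$, and let $\nu$ be the law of $G$ conditioned on $\mathcal C$. For a set $S$ of $s\ge1$ column indices, let $f_S$ be the Lebesgue density under $\nu$ of those columns, $M_S$. Their density relative to the Gaussian law is
$$\psi_S=\frac{\mathbb P(G\in\mathcal C\mid G_S)}{\mathbb P(G\in\mathcal C)},\qquad\ln\psi_S=\ln f_S+\tfrac12\|M_S\|_F^2+\text{const}.$$

The cone $\mathcal C$ is invariant under simultaneous permutations of rows and columns. Hence the entropy of $M_S$ depends only on $s$. By Han's inequality [26, Section 17.6], it is at least $s/m$ times the entropy of $M$. Conditioning on a cone preserves the law of the norm, so $\mathbb E_\nu\|M_S\|_F^2=ms$. With (G4), these facts give
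$$\mathbb E_\nu\ln\psi_S\le-\frac sm\ln\mathbb P(G\in\mathcal C)=(\alpha+o(1))ms .$$

Since $\mathcal C$ is convex, $f_S$ is log-concave. A random vector with log-concave density $f$ on $\mathbb R^d$ satisfies
$$\mathbb P(|\ln f-\mathbb E\ln f|\ge\delta d)\le3e^{-\delta^2d/16}\qquad(0\le\delta\le2)$$
by [27, Theorem 1.2]. By (G1), $\|M_S\|_F\le(1+\delta)\sqrt{ms}$ except with $\nu$-probability $e^{-\delta^2ms/2}$.

There are at most $m^s$ sets of size $s$. A union bound shows that
$$\mathcal C'=\{M\in\mathcal C:\ \psi_S(M_S)\le e^{(\alpha+3\delta)m|S|}\text{ for all nonempty }S\}$$
satisfies $\nu(\mathcal C')\to1$.

### Summation

Take $m$ disjoint lists of $\ell=\lfloor n/m\rfloor$ inputs. For large $m$, we have $\ell\ge e^{(\alpha+4\delta)m}$. Let $\mathcal N$ count the matrices in $\mathcal C'$ whose $j$th column comes from the $j$th list. Write $P=\mathbb P(G\in\mathcal C)$ and $P'=\mathbb P(G\in\mathcal C')$, so that $\mathbb E\mathcal N=\ell^mP'$.

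Two selections that agree exactly on a nonempty set $S$ of size $s$ both lie in $\mathcal C'$ with probability
$$\mathbb E\big[\mathbb P(G\in\mathcal C'\mid G_S)^2\big]\le PP'e^{(\alpha+3\delta)ms}.$$
Indeed, the conditional probability is at most $P\psi_S$, and it vanishes when $\psi_S$ exceeds the bound defining $\mathcal C'$. Disjoint selections are independent. Therefore
$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le1+\frac P{P'}\sum_{s=1}^m\binom ms e^{-\delta ms}=1+o(1).$$
By Chebyshev's inequality, $\mathcal N>0$ whp. ∎
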